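# Rational Łukasiewicz Logic and Shallow Networks with Irrational Weights

Claude

*Autonomous unpublished manuscript*

*Abstract*—Formulas of Rational Łukasiewicz logic define the same functions as multilayer perceptrons with truncated identity activation and rational weights. We show that for one hidden layer, of unrestricted width, conditions written in this logic can require irrational weights. For every irrational real algebraic number $\theta$ there are two formulas in two variables such that a one-hidden-layer network with weights in a field $F\subseteq\mathbb R$ lies between their truth tables if and only if $\theta\in F$. The same happens for the exact representation of one formula on the models of another, with $(m+1)^2$ variables if $\theta$ has degree $m$, and with two variables if $\theta$ is quadratic. Transcendental weights are never required, and with one variable rational weights always suffice.

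## I. INTRODUCTION

A logical description of neural networks allows formulas to be used as specifications. Two formulas can bound the output from below and from above, and a formula can single out the inputs on which a prescribed output is wanted. If the formulas contain only rational data, one expects rational weights to be enough.

Amato, Di Nola and Gerla [2] proved that every formula of Rational Łukasiewicz logic is computed by a multilayer perceptron with rational weights, and that one hidden layer suffices for one variable. Their correspondence was later extended to real weights [5] and to ReLU networks [9]. It leaves open whether a specification met by a real network is also met by a rational network *of the same depth*.

The closest result comes from the work on the complexity of training begun in [1]. In [3] it is shown that fitting finitely many rational data points can require any given real algebraic number. The networks there have two inputs, two outputs and a *prescribed number* of hidden neurons. This last restriction is essential, since a wider hidden layer fits the same data with rational weights.

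Here we allow any number of hidden neurons, and replace the finite data set by formulas. The admissible functions then form a convex set, defined by rational piecewise linear conditions. Nevertheless, every real algebraic number can be forced into the field generated by the weights. We prove this for lower and upper bounds in two variables (Theorem III.5), and for exact representation on the models of a formula, with a number of variables depending on the degree (Theorem III.6). In all our examples a small rational network with two hidden layers meets the specification.

The idea of storing numbers in thin regions that interact where they cross is taken from [3], and computing with incidences of lines goes back to von Staudt (see [7]). In [3] the bound on the width makes these regions rigid. We shall obtain rigidity instead from contracting functional relations.

## II. A BRIEF ACCOUNT OF FORMULAS AND SHALLOW NETWORKS

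The connectives $\oplus,\neg,\delta_k$ of Rational Łukasiewicz logic are interpreted on $[0,1]$ by $\min(1,x+y)$, $1-x$ and $x/k$. A formula $\varphi$ in $n$ variables has a truth table $f_\varphi:[0,1]^n\to[0,1]$, and its *models* are the points where $f_\varphi=1$. The truth tables are exactly the continuous functions $[0,1]^n\to[0,1]$ with finitely many affine pieces, all with rational coefficients [2], [6].

A *rational polyhedron* is a finite union of convex polytopes with rational vertices. The $\ell_1$-distance $\operatorname{dist}(z,P)$ from a nonempty rational polyhedron is piecewise linear with rational coefficients, being a minimum of values of rational linear programs. In particular, if $P\subseteq[0,1]^n$, then $P$ is the set of models of a formula with truth table $1-\operatorname{dist}(z,P)/n$.

*Definition II.1:* Let $F$ be a subfield of $\mathbb R$ and let $\psi(t)=\max(0,\min(1,t))$. An *$F$-net* is a function
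$$G(z)=\sum_{i=1}^{N}c_i\,\psi(w_i\cdot z+b_i),$$
where $N$ is arbitrary and all weights and biases belong to $F$. It *lies between* the formulas $\alpha$ and $\beta$ if $f_\alpha\le G\le f_\beta$ on $[0,1]^n$. It *represents $\varphi$ modulo $\chi$* if $G=f_\varphi$ on the models of $\chi$.

The bounds and targets that we construct take values in $[1/4,3/4]$. Hence applying $\psi$ also to the output would not affect our theorems.

We have $2\psi(t)=1+|t|-|t-1|$, and $\max(t,0)=R\psi(t/R)$ for $R>0$ and $t\le R$. So on a cube $Q$ with rational vertices the $F$-nets are exactly the functions
$$G=\ell_0+\sum_i c_i|\ell_i|, \tag{1}$$
where the $\ell_i$ are affine and all coefficients are in $F$. One hidden layer of ReLU neurons gives the same class.

In (1) we may assume that $c_i\neq0$ and that the hyperplanes $\{\ell_i=0\}$ are distinct and meet the interior of $Q$. We call them the *creases* of $G$. They cover exactly the interior points near which $G$ is not affine (compare [4]). Thus they depend only on the function $G$, and the creases of an $F$-net have equations over $F$. Note also that an $F$-net composed with a rational affine map is an $F$-net.

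The following observations delimit what a specification can require.

*Proposition II.2:* Suppose that an $\mathbb R$-net lies between $\alpha$ and $\beta$, or represents $\varphi$ modulo $\chi$.

- (i) Some net with real algebraic weights does the same.
- (ii) If $n=1$, some $\mathbb Q$-net does the same.
- (iii) In the first case, if $f_\alpha<f_\beta$ everywhere or $f_\alpha=f_\beta$ everywhere, some $\mathbb Q$-net does the same.

*Proof:* (i) For fixed $N$, the condition on the weights is first-order in the language of ordered fields. The real algebraic numbers form an elementary subfield of $\mathbb R$ [8].

(ii) Every truth table in one variable is a $\mathbb Q$-net [2, Theorem III.2].

(iii) If $f_\alpha<f_\beta$, approximate $(f_\alpha+f_\beta)/2$ uniformly by a net, using the universal approximation theorem, and then perturb the weights to rational ones. If $G=f_\alpha$, then across the crease $\{\ell_i=0\}$ two rational pieces differ by $\pm2c_i\ell_i$. So every $c_i\ell_i$ in (1) is rational, and then so is $\ell_0$. ■

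## III. ONE HIDDEN LAYER CAN REQUIRE ANY REAL ALGEBRAIC NUMBER

We first reduce the problem to geometry. Let $A\subseteq B$ be nonempty rational polyhedra in a rational cube $Q\subset\mathbb R^n$, and let $v\in Q$ be a rational point. We say that $(A,B,v)$ *forces* $\theta$ if, for every subfield $F$ of $\mathbb R$, an $F$-net with
$$G=0\text{ on }A,\qquad G\ge0\text{ on }B,\qquad G(v)>0 \tag{2}$$
exists exactly when $\theta\in F$.

*Lemma III.1:* Suppose that $(A,B,v)$ forces $\theta$.

- (i) There are formulas $\alpha,\beta$ in $n$ variables such that an $F$-net lies between them if and only if $\theta\in F$.
- (ii) If $A=B$, there are formulas $\varphi,\chi$ in $n$ variables such that an $F$-net represents $\varphi$ modulo $\chi$ if and only if $\theta\in F$.

Both specifications are met by a rational network with two hidden layers and $2n+1$ hidden neurons.

*Proof:* Rescale so that $Q=[0,1]^n$, and put $\kappa=1/(4n)$. Take a $\mathbb Q(\theta)$-net $G^*$ satisfying (2). After multiplication by a positive rational it is $\kappa$-Lipschitz for the $\ell_1$-norm. Choose a rational $h$ with $0<h\le G^*(v)$, and let
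$$f_\alpha=\tfrac12+\max\bigl(-\kappa\operatorname{dist}(z,B),\ h-\kappa\|z-v\|_1\bigr),\qquad f_\beta=\tfrac12+\kappa\operatorname{dist}(z,A).$$
Then $\frac14\le f_\alpha\le\frac12+G^*\le f_\beta\le\frac34$. Conversely, if $G$ lies between $\alpha$ and $\beta$, then $G-\frac12$ satisfies (2). This proves (i).

Now let
$$f_\varphi=\max(\tfrac12,f_\alpha)=\tfrac12+\psi\Bigl(h-\kappa\sum_{i=1}^n\bigl(\psi(z_i-v_i)+\psi(v_i-z_i)\bigr)\Bigr).$$
This is the required rational network. It lies between $\alpha$ and $\beta$, equals $\frac12$ on $A$, and equals $\frac12+h$ at $v$. Let $\chi$ have the set of models $A\cup\{v\}$. The net $\frac12+hG^*/G^*(v)$ represents $\varphi$ modulo $\chi$. If $A=B$ and $G$ is any net representing $\varphi$ modulo $\chi$, then $G-\frac12$ satisfies (2). ■

Next we restrict the possible creases, without restricting their number.

*Definition III.2:* A *wire* is a pair $(L,\tau)$, where $L=(X,Y):\mathbb R^n\to\mathbb R\times\mathbb R^d$ is a surjective rational affine map and $\tau\in\mathbb R^d$. For $t\in\mathbb R^d$ put $\ell_t=X-t\cdot Y$. The *axis* of the wire is $\{\ell_\tau=0\}$, and its *centre* is $\{L=0\}$.

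Let $I$ be a closed rational box with $\tau$ in its interior. The *wedge* of the wire is $\bigcup_{t\in I}\{\ell_t=0\}$. A *signal* on $I$ is a finite sum
$$u(x,y)=\sum_i c_i|x-t_i\cdot y|,\qquad\text{where } t_i\in I\text{ and }\sum_i c_i(x-t_i\cdot y)\equiv0 .$$

The complement of the wedge consists of two open convex sets. On one of them all $\ell_t$ with $t\in I$ are positive, and on the other they are all negative. Hence $u\circ L$ vanishes outside the wedge. Both sets are defined by finitely many rational inequalities, given by the vertices of $I$. Note also that $u(\lambda x,\lambda y)=|\lambda|u(x,y)$.

Our signals will be built from the function of two real variables
$$s(x,y)=|x|-|x-\delta y|-|x+\delta y|+\tfrac12|x-2\delta y|+\tfrac12|x+2\delta y|, \tag{3}$$
where $\delta>0$ is a small rational. It is even in $x$ and equals $|x|$ when $|x|\le\delta|y|$. The same sum without absolute values is zero.

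*Lemma III.3:* Let $Q$ be a rational cube and let $(L_w,\tau_w)$ be finitely many wires. Suppose that no axis contains a vertex of $Q$, and that the centre of each wire $w$ contains an interior point $o_w$ of $Q$ lying on no other axis. If the boxes $I_w$ are small enough, then every $\mathbb R$-net on $Q$ that vanishes outside the wedges has the form
$$G=\sum_w u_w\circ L_w,$$
where $u_w$ is a signal on $I_w$.

*Proof:* Fix an open ball $D_w\subset Q$ around $o_w$ whose closure misses the other axes. For small boxes, $D_w$ misses the other wedges.

Consider a hyperplane that meets $\operatorname{int}Q$ and whose points in $\operatorname{int}Q$ all lie in wedges. We claim that, for small boxes, it equals $\{\ell_t=0\}$ for some wire $w$ and some $t\in I_w$.

Otherwise there are counterexamples $H_j=\{h_j=0\}$ for a sequence of boxes shrinking to the points $\tau_w$. Normalize the gradients to length one and pass to a subsequence, so that $h_j\to h$. Every limit of points of $H_j\cap\operatorname{int}Q$ lies on an axis.

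Suppose that $h$ has no zero in $\operatorname{int}Q$, say $h>0$ there. Along a subsequence all $h_j$ are negative at the same vertex of $Q$, so $h$ vanishes at that vertex. The segment from this vertex to the midpoint of $Q$ meets $H_j$ in interior points converging to the vertex. Then the vertex lies on an axis, which is excluded. Hence $\{h=0\}$ meets $\operatorname{int}Q$ and is covered there by the axes. So it is the axis of some wire $w$.

On the flat $\{Y=0\}$ of this wire, $h$ is a nonzero multiple of $X$. Thus, for large $j$, $H_j$ cuts the flat in a hyperplane of the flat that meets $D_w$. Within the flat, the wedge of $w$ is just its centre. It follows that $H_j$ contains the centre, so $h_j$ is a linear combination of the coordinates of $L_w$. For large $j$ the coefficient of $X$ is nonzero, and $H_j=\{\ell_t=0\}$ for some $t$. The points of $H_j\cap D_w$ at which $Y$ is a small nonzero multiple of a coordinate vector lie in the wedge. This gives $t\in I_w$, coordinate by coordinate, and the contradiction proves the claim.

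The claim applies to every crease of $G$. So $G$ is an affine function plus, for each wire $w$, a sum $\sum_i c_i|\ell_{t_i}|$ with $t_i\in I_w$. On $D_w$ all the terms not belonging to $w$ add up to an affine function $\ell$. Since $G$ vanishes in $D_w$ on both sides of the wedge, we have
$$\ell+\sum_i c_i\ell_{t_i}\equiv0\equiv\ell-\sum_i c_i\ell_{t_i}.$$
Hence $\sum_i c_i\ell_{t_i}\equiv0$, and the terms of $w$ form a signal. The remaining affine part of $G$ vanishes on a nonempty open set, so it is zero. ■

### A. The two-dimensional case

In the plane we take $d=1$. Then $L$ is invertible, the centre of a wire is a rational point, and its axis is a line through that point.

Fix finitely many real numbers $\tau_k$, each with an unknown signal $u_k$. An *expression* with *base point* $z^\circ$ is a finite sum
$$S(z)=\sum_e\sigma_e\,u_{k(e)}(L_e(z)),\qquad \sigma_e=\pm1,$$
such that the wires $(L_e,\tau_{k(e)})$ have distinct axes, all passing through $z^\circ$, and have centres different from $z^\circ$. Positive rational coefficients are allowed, since they can be absorbed into the $L_e$. We write $S^*$ for the function obtained by replacing each $u_k(x,y)$ with $|x-\tau_ky|$.

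The next proposition realizes several expressions, with shared unknowns, inside a single net.

*Proposition III.4:* Let $E\subseteq\mathbb R$ be a field containing the $\tau_k$, and let $S_1,\dots,S_J$ be expressions. There are a rational square $Q$, a nonempty rational polyhedron $Z\subset Q$, rational vectors $b_j$, and neighbourhoods $U_j$ of the base points with $U_j+b_j\subset Q$, such that:

- (i) For every $\mathbb R$-net $G$ vanishing on $Z$, there are signals $u_k$ with $G(z+b_j)=S_j(z)$ for all $j$ and all $z\in U_j$.
- (ii) Some $E$-net $G^*$ vanishing on $Z$ satisfies $G^*(z+b_j)=S_j^*(z)$ for all $j$ and all $z\in U_j$.

*Proof:* We build a family of wires, each with an index $k$ and a sign, together with a set of points called *junctions*. Each junction is attached to some wires whose axes pass through it. The family is *clean* if every centre lies only on its own axis, every junction lies only on the axes attached to it, and no junction is a centre.

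A *link* is a junction attached to exactly two wires, of the same index and opposite signs, whose maps agree on a rational line through the junction. In a clean family this line contains neither centre, since the two centres differ. Links will be used to copy signals.

*Placing the expressions.* For each $k$ add the *source* expression
$$u_k(x,y)-u_k(x+y-1,y),$$
with base point $(\tau_k,1)$. Take the wires of all the expressions, with the base points as junctions. Each expression on its own is clean. The junction of a source is a link, since its two maps agree on $y=1$.

Pair each wire $(L',\tau)$ of $S_1,\dots,S_J$ with the source wire $(L,\tau)$ of the same index and sign. We may replace $L'$ by $-L'$, as signals are even. So we may assume that the linear parts of $\ell_\tau$ and $Y-Y'$ are independent. Indeed, if this failed for both $Y-Y'$ and $Y+Y'$, then $L$ would not be invertible.

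Now translate the expressions by rational vectors, $S_j$ being translated by $b_j$. We want the union to be clean and, for every pair, the affine functions
$$\ell_\tau,\qquad \ell'_\tau,\qquad Y-Y' \tag{4}$$
to be linearly independent. Each unwanted incidence is a nontrivial affine equation in the translation vectors. The determinant of (4) is also affine in these vectors. It is nonconstant, because translating the second wire along a level line of $Y'$ changes only the constant term of $\ell'_\tau$, whose cofactor is nonzero. Hence suitable rational translations exist.

*Connecting the pairs.* We treat the pairs one at a time. For rationals $t,t'$ with $t,t',\tau$ distinct, define a rational affine map $L''=(X'',Y'')$ by
$$X''-tY''=\ell_t,\qquad X''-t'Y''=\ell'_{t'}.$$
We require the following.

- (a) The lines $\{\ell_t=0\}$ and $\{\ell'_{t'}=0\}$ meet in a single point, which lies on no existing axis.
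- (b) The function $\ell''_\tau$ is nonzero at all existing centres, junctions and intersections of two axes, and is nonconstant along both axes of the pair.

Condition (a) says that $\det(\ell_t,\ell'_{t'},h)\ne0$ whenever $h$ is the constant $1$ or the equation of an existing axis. These determinants are nonzero polynomials in $(t,t')$. To see this, take a point outside the existing axes, the lines $Y=0$ and $Y'=0$, and the line joining the two centres. It is the unique intersection of $\{\ell_t=0\}$ and $\{\ell'_{t'}=0\}$ for some real $t,t'$.

For (b), we compute
$$(t'-t)\,\ell''_\tau=(t'-\tau)\,\ell_\tau+(\tau-t)\,\ell'_\tau+(t'-\tau)(\tau-t)(Y-Y').$$
The functions (4) are a basis of the affine functions on the plane. So the value of the right side at any fixed point, and its derivative in any fixed nonzero direction, are nonzero polynomials in $(t,t')$. We can therefore choose rational $t,t'$ satisfying both (a) and (b).

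By (a), $(L'',\tau)$ is a wire. Add it, with the index of the pair and the opposite sign. Add as junctions the two points where its axis meets the axes of the pair. By (a) and (b) the family remains clean.

At the junction on the axis of $L$ we have $\ell''_t=\ell_t$ and $\ell''_\tau=0=\ell_\tau$, so $L''=L$ there. The set $\{L''=L\}$ is given by the single rational equation $\ell'_{t'}=\ell_{t'}$. It contains the junction but not the centre of $L$, so it is a line. Thus this junction is a link, and by symmetry so is the other. When all pairs have been treated, any two wires of the same index are joined by a chain of links.

*Defining $Z$.* Choose a rational square $Q$ with all centres and junctions in its interior and with no vertex on an axis. Give all wires of index $k$ the same interval $I_k$. Take these intervals so small that Lemma III.3 applies and that each junction lies outside the wedges not attached to it.

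On the line of each link choose a segment in $Q$ with rational endpoints, containing the junction in its relative interior and missing all other wedges. Let $Z$ be the union of these segments and the closure of the part of $Q$ outside the wedges.

Let $G$ vanish on $Z$. By Lemma III.3, $G=\sum_wu_w\circ L_w$. On the segment of a link between $w$ and $w'$ we get $(u_w+u_{w'})\circ L_w=0$. Along this segment the ratio $X/Y$ covers a neighbourhood of $\tau_k$, because the line of the link misses the centre. So $u_w(t,1)=-u_{w'}(t,1)$ on that neighbourhood.

Let $u_k$ be the signal of the positive source wire of index $k$. Following the links, every wire $w$ of index $k$ and sign $\sigma_w$ satisfies $u_w(t,1)=\sigma_wu_k(t,1)$ on a neighbourhood of $\tau_k$ that does not depend on $G$. By homogeneity, (i) holds for sufficiently small $U_j$.

For (ii), choose $\delta$ in (3) so that $\tau_k\pm2\delta\in I_k$ for all $k$. Give each wire $w$ of index $k$ the signal $\sigma_w\,s(x-\tau_ky,y)$. The resulting $E$-net vanishes on $Z$, and has the required values after shrinking the $U_j$. ■

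We now write $\theta$, up to a rational shift, as the fixed point of a polynomial contraction. Two triangle inequalities for each step of Horner's rule will force a crease at that point.

*Theorem III.5:* Let $\theta$ be an irrational real algebraic number. There are formulas $\alpha,\beta$ in two variables such that, for every subfield $F$ of $\mathbb R$, an $F$-net lies between $\alpha$ and $\beta$ if and only if $\theta\in F$. A rational network with two hidden layers and five hidden neurons lies between them.

*Proof:* Let $p$ be the minimal polynomial of $\theta$, of degree $m\ge2$. For a rational $r$ near $\theta$, put $\tau=\theta-r$ and write
$$T-\frac{p(r+T)}{p'(r)}=\sum_{j=0}^ma_jT^j,\qquad \tau_i=\sum_{j=i}^m a_j\tau^{j-i}.$$
Then $a_1=0$, $\tau_0=\tau$, $\tau_m=a_m\neq0$, and $\tau_i=a_i+\tau\tau_{i+1}$. The numbers $\tau_1,\dots,\tau_m$ are nonzero, because $\tau$ has degree $m$.

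As $r\to\theta$, the numbers $\tau_2,\dots,\tau_m$ stay bounded and $\tau_1=\tau\tau_2\to0$. So we can fix $r$ and rationals $0<\eta'<|\tau|<\eta$ with
$$\gamma:=\sum_{i=0}^{m-1}\eta^i|\tau_{i+1}|<1 .$$

Take unknown signals $u_0,\dots,u_{m-2}$ for $\tau_0,\dots,\tau_{m-2}$, and use the abbreviation
$$u_{m-1}(x,y)=u_0(x-a_{m-1}y,\ a_my).$$
Replacing $u_0$ by $|x-\tau y|$ turns $u_{m-1}$ into $|x-\tau_{m-1}y|$. Choose a rational $c\ne0$ with $1+c(\tau+1)\tau_{i+1}\neq0$ for $0\le i\le m-2$, and put $q=c(1-x-y)$. For these $i$ define
$$\begin{aligned}
S_i^+&=u_0(x,y)+\eta\,u_{i+1}(y,q)-u_i(x+a_iq,\,q),\\
S_i^-&=u_0(x,y)-\eta'u_{i+1}(y,q)+u_i(x+a_iq,\,q).
\end{aligned}$$

Their base point is the point at which $(x,y,q)$ is a multiple of $(\tau\tau_{i+1},\tau_{i+1},1)$. It exists by the choice of $c$. It has $y\ne0$ and $q\neq0$, so it is not a centre. The three axes are the zero sets of the three functions in the identity
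$$x-\tau\tau_{i+1}q=(x-\tau y)+\tau\,(y-\tau_{i+1}q). \tag{5}$$
They are distinct, because $\tau\neq0$ and $x,y,q$ are linearly independent affine functions. Thus $S_i^\pm$ are expressions. By (5) and the triangle inequality, $(S_i^\pm)^*\ge0$ everywhere.

Add the expression $u_0(x,y)$ with base point $(\tau,1)$, and apply Proposition III.4 with $E=\mathbb Q(\theta)$. Let $b$ be the translation vector of this last expression. In each $U_j$ choose a rational square with the base point in its interior. Let $A=Z$, and let $B$ be the union of $Z$ and the translates of these squares. Then $G^*=0$ on $A$ and $G^*\ge0$ on $B$.

Let $G$ be any net with $G=0$ on $A$ and $G\ge0$ on $B$. Take its signals from Proposition III.4(i), and put $g_i(t)=u_i(t,1)$. Near $\tau$ we have
$$g_0(t)=G\bigl(b+(t,1)\bigr)\ge0 . \tag{6}$$
Evaluate $S_i^\pm$ at the point where $(x,y,q)$ is a multiple of $(\tau t,t,1)$. For $t$ near $\tau_{i+1}$, homogeneity gives
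$$\eta'g_{i+1}(t)-|t|\,g_0(\tau)\ \le\ g_i(a_i+\tau t)\ \le\ \eta\,g_{i+1}(t)+|t|\,g_0(\tau). \tag{7}$$
The neighbourhoods in (6) and (7) do not depend on $G$. Moreover,
$$g_{m-1}(\tau_{m-1}+a_m\Delta)=|a_m|\,g_0(\tau+\Delta). \tag{8}$$

The right inequalities in (7) at $t=\tau_{i+1}$, together with (8) at $\Delta=0$, give $g_0(\tau)\le\gamma\,g_0(\tau)$. Hence $g_0(\tau)=0$.

The left inequalities now read $g_i(\tau_i+\tau\Delta)\ge\eta'g_{i+1}(\tau_{i+1}+\Delta)$. Put $\rho=a_m\tau^{m-1}$, so that $0<|\rho|\le\gamma<1$. Combining these inequalities with (8), we get
$$g_0(\tau+\rho\Delta)\ \ge\ (\eta')^{m-1}|a_m|\,g_0(\tau+\Delta)\qquad(|\Delta|\le\Delta_0). \tag{9}$$
Here $\Delta_0>0$ does not depend on $G$, and we take it so small that (6) holds for $|t-\tau|\le\Delta_0$.

Choose a rational $t_0$ with $|t_0-\tau|\le\Delta_0$, and put $v=b+(t_0,1)$. Then $G^*(v)=|t_0-\tau|>0$, so $G^*$ satisfies (2).

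Conversely, let $G$ be an $F$-net satisfying (2). Then $g_0(t_0)>0$, and by (9) the function $g_0$ is positive at all the points $\tau+\rho^j(t_0-\tau)$, which converge to $\tau$. It is also nonnegative near $\tau$ and zero at $\tau$. So it is not affine near $\tau$. By (6), the one-variable $F$-net $t\mapsto G(b+(t,1))$ has a crease at $\tau$. Hence $\tau\in F$, and so $\theta\in F$.

Thus $(A,B,v)$ forces $\theta$, and Lemma III.1(i) completes the proof. ■

### B. The $n$-dimensional case

With more variables, equalities alone are enough. Each wire can be given its own coordinates, so no connecting wires are needed.

*Theorem III.6:* Let $\theta$ be a real algebraic number of degree $m\ge2$, and let $n=(m+1)^2$. There are formulas $\varphi,\chi$ in $n$ variables such that, for every subfield $F$ of $\mathbb R$, an $F$-net represents $\varphi$ modulo $\chi$ if and only if $\theta\in F$.

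*Proof:* Choose a rational $r$ such that $\theta+r>0$ and $|\theta'+r|\ne\theta+r$ for every other complex conjugate $\theta'$ of $\theta$. Each conjugate excludes at most one value of $r$. Put $\lambda=(\theta+r)/N$ for a positive integer $N$, and let $M$ be the rational matrix of multiplication by $\lambda$ in the basis $1,\theta,\dots,\theta^{m-1}$. Take $N$ so large that $\|Mx\|_\infty\le\frac12\|x\|_\infty$ for all $x$.

The row vector $\nu=(1,\theta,\dots,\theta^{m-1})$ satisfies $\nu M=\lambda\nu$. The eigenvalues of $M$ are the $m$ distinct conjugates of $\lambda$, and no other eigenvalue has modulus $\lambda$.

Let $p(T)=\sum_{i=0}^ma_iT^i$ be the minimal polynomial of $\lambda$, scaled by a rational so that $a_0>0$ and all $|a_i|\le1$. Put $\sigma_i=1$ if $a_i\ge0$, and $\sigma_i=-1$ otherwise. Both signs occur since $\lambda>0$, and $p(1)\ne0$ since $p$ is irreducible of degree at least two.

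Write the points of $Q=[-1,1]^n$ as $(\xi_0,\dots,\xi_m)$, with blocks $\xi_i=(x_i,y_i)\in\mathbb R^m\times\mathbb R$. The $i$th wire consists of the projection onto $\xi_i$ and the vector $\tau=(-\theta,\dots,-\theta^{m-1},0)$. Its centre is $\{\xi_i=0\}$ and its axis is $\{\nu x_i=0\}$. Since $\nu x\neq0$ for every nonzero rational $x$, the hypotheses of Lemma III.3 hold.

Choose one box $I$ for all the wires, small enough for that lemma. We also take it so small that, for $t\in I$, the row $(1,-t_1,\dots,-t_{m-1})$ has a nonzero component along $\nu$ in a complex basis of left eigenvectors of $M$. Choose $\delta$ so that $s(\nu x,y)$ is a signal on $I$. Then choose a rational $0<\varepsilon\le1$ such that $|\nu x|\le\delta$ whenever $\|x\|_\infty\le\varepsilon$.

Let $A$ be the union of the following rational polyhedra:

- the closure of the part of $Q$ outside the wedges;
- for all $i,j$ with $\sigma_i\ne\sigma_j$, the points of $Q$ with $\xi_i=(x,y)$, $\xi_j=(\pm x,y)$ and all other blocks zero;
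- the points with $\xi_i=|a_i|\,(M^ix,1)$ for all $i$, where $\|x\|_\infty\le\varepsilon$.

Let $v$ have $\xi_0=(x^\circ,1)$, with $x^\circ=(\varepsilon,0,\dots,0)$, and all other blocks zero.

The $\mathbb Q(\theta)$-net $G^*=\sum_i\sigma_i\,s(\nu x_i,y_i)$ vanishes on the first two parts of $A$. On the third it equals $\sum_ia_i|\nu M^ix|=p(\lambda)|\nu x|=0$. Also $G^*(v)=\varepsilon>0$.

Conversely, let $G$ be an $F$-net that vanishes on $A$ and has $G(v)>0$. By Lemma III.3, $G=\sum_iu_i(\xi_i)$. The second part of $A$ shows that $u_i=\sigma_iu_0$ and that $u_0$ is even in $x$. So
$$f(x):=u_0(x,1)=G\bigl((x,1),0,\dots,0\bigr)$$
is an even $F$-net, and the third part gives
$$\sum_{i=0}^ma_i\,f(M^ix)=0\qquad(\|x\|_\infty\le\varepsilon). \tag{10}$$

Since $p(1)\neq0$, we have $f(0)=0$. If $f(x)\neq0$ in (10), then $f(M^ix)\ne0$ for some $i\ge1$. Starting from $f(x^\circ)=G(v)>0$, we find points arbitrarily close to $0$ at which $f\neq0$.

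As $f$ is even and $f(0)=0$, near the origin it has the form
$$f(x)=\sum_{\omega\in\Omega}c_\omega|\omega x|,\qquad c_\omega\neq0,$$
where the rows $\omega$ define the creases of $f$ through $0$. The finite set $\Omega$ is therefore nonempty. Since $u_0$ is a signal on $I$, we can normalize each $\omega$ as $(1,-t_1,\dots,-t_{m-1})$ with $t\in I$. Its entries then belong to $F$.

Absolute values of pairwise nonproportional linear forms are linearly independent. In (10) each term $a_0c_\omega|\omega x|$ must cancel. So every $\omega\in\Omega$ is proportional to $\omega'M^i$ for some $\omega'\in\Omega$ and some $i\ge1$. Following these relations in the finite set $\Omega$, we find $\omega\in\Omega$ and $k\ge1$ such that $\omega$ is a left eigenvector of $M^k$.

The component of $\omega$ along $\nu$ is nonzero, so its eigenvalue is $\lambda^k$. This eigenvalue of $M^k$ is simple. Hence $\omega=\nu$, and $\theta\in F$.

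Thus $(A,A,v)$ forces $\theta$, and Lemma III.1(ii) applies. ■

### C. Example

For quadratic irrationals, the conclusion of Theorem III.6 already holds with two variables. It suffices to treat $\theta=\sqrt D$, where $D\ge2$ is an integer that is not a square.

Let $M(x,y)=(x+Dy,\ x+y)$, and take one unknown signal $u$ for the number $\sqrt D$. Consider
$$S=(D-1)\,u(x,y)-2u\bigl(M(x+y-1,y)\bigr)-u\bigl(M^2(x+2y-2,y)\bigr).$$
Its axes join the base point $(\sqrt D,1)$ to the centres $(0,0)$, $(1,0)$ and $(2,0)$, so $S$ is an expression. Apply Proposition III.4 to $S$ and to $u(x,y)$, both with this base point, and let $b$ be the translation vector of the latter. Let $A$ be the union of $Z$ and the translate of a short rational segment of the line $y=1$ around the base point of $S$.

Composition with $M$ multiplies $|x-\sqrt Dy|$ by $\sqrt D-1$, and
$$D-1=2(\sqrt D-1)+(\sqrt D-1)^2.$$
So $S^*=0$ on $y=1$, and $G^*$ vanishes on $A$. It is positive at $v=b+(t_0,1)$ for every rational $t_0$ close to $\sqrt D$.

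For any net vanishing on $A$, the signal $u$ satisfies
$$(D-1)\,u(\xi)=2u(M\xi)+u(M^2\xi) \tag{11}$$
for $\xi=(t,1)$, with $t$ in a fixed neighbourhood of $\sqrt D$. On the ratio $t$, the matrix $M$ acts as $t\mapsto(t+D)/(t+1)$, which is a contraction near its fixed point $\sqrt D$. Take $t_0$ in an interval centred at $\sqrt D$ on which this map contracts and (11) holds. If the net is positive at $v$, then (11) gives values of $t$ arbitrarily close to $\sqrt D$ with $u(t,1)\ne0$.

If $u(t,1)$ were affine near $\sqrt D$, then $u$ would be a nonzero linear form near the ray through $(\sqrt D,1)$. By (11), this form would vanish after composition with $M^2+2M-(D-1)\,\mathrm{Id}=4M$, which is invertible. This is impossible. So $u(t,1)$ has a crease at $\sqrt D$, and the field of the weights contains $\sqrt D$. Hence $(A,A,v)$ forces $\sqrt D$, and Lemma III.1(ii) gives the required formulas.

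## IV. CONCLUSIONS

When formulas are used as bounds, or to restrict the admissible inputs, the passage from real to rational weights cannot in general preserve the depth of a network. With one hidden layer the weights may have to generate any prescribed real algebraic number, however many neurons are available. In our examples a second hidden layer with a single neuron removes the obstruction.

By Proposition II.2, Theorem III.5 is optimal both in the class of numbers and in the number of variables. The same proposition shows that the phenomenon concerns exact constraints: the two bounds must touch somewhere without coinciding everywhere.

For exact representation modulo a formula, the number of variables in Theorem III.6 grows with the degree of $\theta$. We do not know whether this growth is necessary. In particular, we do not know whether square roots of rationals always suffice to generate the weights in two variables.
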